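# ERROR ESTIMATES FOR ELLIPTIC BOUNDARY CONTROL PROBLEMS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear-quadratic Neumann and Robin control problems are studied for elliptic operators with bounded measurable coefficients. The controls are replaced by piecewise constant or piecewise linear functions, and the state equation is kept exact. For ellipticity constant $K>1$, on $C^{1,1}$ domains and convex polytopes of any dimension, the optimal controls converge with order $\frac12+\frac{K}{K^2+1}$. For step functions on uniform grids, this order cannot in general be raised by more than $K^{-3}$. The proof rests on a monotonicity formula for the energy near the boundary. In dimension three and higher, for each $\varepsilon>0$ there are coefficients for which no shape-regular adapted mesh and no fixed polynomial degree gives an order above $\frac12+\varepsilon$.

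**Keywords:** Boundary control, measurable coefficients, error estimate, boundary regularity

## Introduction

We ask how fast discretized controls converge in the problem $(P)$ of minimizing

$$J(u)=\lambda_\Omega\|y-y_\Omega\|^2_{L^2(\Omega)}+\lambda_\Gamma\|y-y_\Gamma\|^2_{L^2(\Gamma)}+\lambda\|u\|^2_{L^2(\Gamma)}$$

over $U^{ad}=\{u\in L^2(\Gamma)\mid u_a\le u\le u_b\}$, where $y\in H^1(\Omega)$ is the weak solution of

$$-\operatorname{div}(a\nabla y)+a_0y=0\ \text{ in }\Omega,\qquad \nu\cdot a\nabla y+\beta y=bu\ \text{ on }\Gamma .$$

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. The data are real numbers $u_a\le u_b$, $\lambda>0$, $\lambda_\Omega,\lambda_\Gamma\ge0$ and functions $y_\Omega\in L^2(\Omega)$, $y_\Gamma\in L^2(\Gamma)$, $b\in C^{0,1}(\Gamma)$. The functions $a_0$ and $\beta$ are bounded, nonnegative and not both zero almost everywhere. Our main estimate uses two assumptions.

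**(A1)** *$\Omega$ is of class $C^{1,1}$ or is a convex polytope.*

**(A2)** *The matrix $a$ is measurable, and for some $K>1$*

$$|\zeta|^2+|a(x)\zeta|^2\le (K+K^{-1})\,a(x)\zeta\cdot\zeta\qquad\text{for all }\zeta\in\mathbb R^N\text{ and a.e. }x .$$

Every bounded, uniformly elliptic matrix satisfies (A2) for some $K$. For symmetric $a$, the condition says that the eigenvalues lie in $[1/K,K]$. After the equation is multiplied by a suitable constant, $K^2$ is thus the contrast of the material. We put

$$k=\frac{K-1}{K+1},\qquad \gamma=\frac{2K}{K^2+1},\qquad s=\frac{1+\gamma}{2}=\frac12+\frac{K}{K^2+1}=\frac1{1+k^2}.$$

Casas and Tröltzsch, 2003, posed this problem with measurable coefficients and discretized only the controls. For step functions of mesh size $\sigma$ they obtained the error $O(\sigma^{1/2})$, which they regarded as non-optimal. They reached $O(\sigma)$ for Lipschitz coefficients on $C^{1,1}$ domains and for the Laplacian on Lipschitz domains. The later theory of Neumann control also assumes regular coefficients; see Casas and Mateos, 2008, Apel et al., 2015, and Pfefferer and Vexler, 2024. For distributed control with rough coefficients, see Brenner et al., 2024.

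We return to boundary control with measurable coefficients and prove three results.

1. Under (A1) and (A2), the $L^2$-error of the controls is $O(\sigma^s)$ and the error of the optimal value is $O(\sigma^{2s})$ (Theorem 1.2). On a general Lipschitz domain we obtain a smaller explicit order, still above $\frac12$.
2. For step functions on uniform grids, no order above $\min\{\frac12+\frac1K,\,1-c_0k^2\}$ holds for all coefficients satisfying (A2), where $c_0>0$ is an absolute constant (Theorem 2.1). For contrast $100$, the worst-case order therefore lies between $0.599$ and $0.6$. We do not determine its exact value.
3. For $N\ge3$ and suitable coefficients of large contrast, shape-regular adapted meshes with any fixed polynomial degree give orders no better than $\frac12+\varepsilon$ (Theorem 2.2).

The first result follows from a regularity theorem: under (A1) and (A2), the energy of a solution within distance $t$ of $\Gamma$ is $O(t^\gamma)$ (Theorem 1.1). Three earlier lines of work are closest to it.

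The estimate of Meyers, 1963, gives a gradient in $L^q$ for some $q>2$, and hence the order $1-1/q$. Explicit ranges of $q$ are due to Astala, 1994, in the plane, and to Iwaniec and Sbordone, 2001, and Perelmuter, 2026, in all dimensions. Meyers' example forces $q<2K/(K-1)$. Even the best conceivable $q$ thus gives less than $\frac12+\frac1{2K}$, which for large $K$ is half of our gain over $\frac12$.

For Dirichlet conditions, Davies, 2000, derived the energy decay $t^{1/K}$ from Hardy's inequality. He deduced a bound with the same power for the perturbation of eigenvalues and conjectured that it is optimal. Corollary 1.1 shows that it is not.

In the plane, Theorem 3.1 of Prause and Smirnov, 2011, yields the exponent $\gamma$, with an arbitrarily small loss, for $K$-quasiconformal self-maps of the disc. This is in essence the planar case without sources. It builds on the bound $1+k^2$ of Smirnov, 2010, for the dimension of quasicircles, and it uses holomorphic motions, a planar tool. The value of the exponent is therefore theirs. We prove by a real-variable argument that it holds without loss in every dimension, and in the presence of sources and convex edges.

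The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\Omega_t=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<t\}$.

## 1. Approximation of controls by step functions and piecewise linear functions

### 1.1. Reduction to the energy near the boundary

**Optimality conditions.** Under (A2), problem $(P)$ has a unique solution $\bar u$, with state $\bar y$. The adjoint state $\bar p\in H^1(\Omega)$ solves

$$-\operatorname{div}(a^T\nabla\bar p)+a_0\bar p=\lambda_\Omega(\bar y-y_\Omega),\qquad \nu\cdot a^T\nabla\bar p+\beta\bar p=\lambda_\Gamma(\bar y-y_\Gamma).\tag{1.1}$$

With $d=b\bar p+\lambda\bar u$ we have

$$J(u)-J(\bar u)=2(d,u-\bar u)_{L^2(\Gamma)}+Q(u-\bar u),\tag{1.2}$$

where $\lambda\|v\|_{L^2(\Gamma)}^2\le Q(v)\le C\|v\|_{L^2(\Gamma)}^2$. Optimality is equivalent to $(d,u-\bar u)_{L^2(\Gamma)}\ge0$ for all $u\in U^{ad}$, and hence to

$$\bar u=\operatorname{Proj}_{[u_a,u_b]}(-b\bar p/\lambda).\tag{1.3}$$

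**Discrete controls.** Let $\psi_i$ be finitely many nonnegative measurable functions on $\Gamma$ with positive integrals, with sum $1$, and with supports of diameter at most $\sigma$. Let $U^{ad}_\sigma$ be a closed convex subset of $U^{ad}$ that contains all functions $\sum c_i\psi_i$ with $u_a\le c_i\le u_b$. We denote by $\bar u_\sigma$ the minimizer of $J$ on $U^{ad}_\sigma$.

The characteristic functions of a partition give step functions. The nodal basis of a triangulation gives continuous piecewise linear functions, with $\sigma$ twice the mesh size. No shape regularity is required.

**Lemma 1.1** *Assume (A2). For all sufficiently small $\sigma$,*

$$\lambda\|\bar u-\bar u_\sigma\|^2_{L^2(\Gamma)}\le J(\bar u_\sigma)-J(\bar u)\le C\sigma\int_{\Omega_{C\sigma}}|\nabla\bar p|^2+C\sigma^2\|\bar p\|^2_{L^2(\Gamma)}.$$

*Proof:* The first inequality follows from (1.2). For the second, we combine the orthogonality argument of Casas and Tröltzsch, 2003, with the quasi-interpolant of Carstensen, 1999, as in de los Reyes et al., 2008. For $v\in L^2(\Gamma)$ put

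$$v_i=\frac{\int_\Gamma v\psi_i}{\int_\Gamma\psi_i},\qquad \Pi_\sigma v=\sum_i v_i\psi_i,\qquad [v]^2=\sum_i\int_\Gamma|v-v_i|^2\psi_i=\sum_i\min_{c\in\mathbb R}\int_\Gamma|v-c|^2\psi_i .$$

Jensen's inequality gives $\|v-\Pi_\sigma v\|_{L^2(\Gamma)}\le[v]$. Moreover,

$$(d,\Pi_\sigma\bar u-\bar u)_{L^2(\Gamma)}=\sum_i\int_\Gamma(d-d_i)(\bar u_i-\bar u)\psi_i\le[d]\,[\bar u].$$

By (1.3), $\lambda[\bar u]\le[b\bar p]$, so that $[d]\le2[b\bar p]$. Since $\Pi_\sigma\bar u\in U^{ad}_\sigma$ and $b$ is Lipschitz, (1.2) yields

$$J(\bar u_\sigma)-J(\bar u)\le J(\Pi_\sigma\bar u)-J(\bar u)\le C[b\bar p]^2\le C[\bar p]^2+C\sigma^2\|\bar p\|^2_{L^2(\Gamma)}.$$

Take a maximal $\sigma$-separated set $\{x_n\}\subset\Gamma$. The support of each $\psi_i$ lies in one of the balls $B(x_n,2\sigma)$. The scaled trace and Poincaré inequalities in a Lipschitz chart give

$$[\bar p]^2\le\sum_n\min_c\int_{\Gamma\cap B(x_n,2\sigma)}|\bar p-c|^2\le C\sigma\sum_n\int_{\Omega\cap B(x_n,C\sigma)}|\nabla\bar p|^2 .$$

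The last balls have bounded overlap, and the claim follows. ■

### 1.2. A monotonicity formula

The next lemma describes the neighborhood of a face of codimension $\ell$. The case $\ell=1$ contains the main idea. The case $\ell\ge2$ is needed only for polytopes.

Let $\mathcal C\subset\mathbb R^\ell$ be an open convex polyhedral cone whose closure contains no line; for $\ell=1$, take $\mathcal C=(0,\infty)$. Let $G$ be a bounded open subset of $\mathbb R^{N-\ell}$, or a point if $\ell=N$. For $\ell=1$ we also allow $G$ to be a compact $C^{1,1}$ hypersurface. Put

$$\mathcal C_t=\{\xi\in\mathcal C\mid|\xi|<t\},\qquad\Sigma_t=\{\xi\in\mathcal C\mid|\xi|=t\},$$

$$Z_t=G\times\mathcal C_t,\qquad B_t=G\times\{\xi\in\partial\mathcal C\mid|\xi|<t\}.$$

We use the product metric, denote points by $(z,\xi)$, and split vectors as $j=(j_z,j_\xi)$.

**Lemma 1.2** *Let $0<\gamma<1$ and $L,T>0$. Suppose that $p\in H^1(Z_T)$, its gradient $E=\nabla p$ and a square integrable field $j$ satisfy*

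$$|E|^2+|j|^2\le\Big(\frac2\gamma+\frac{L|\xi|}{T}\Big)E\cdot j\quad\text{a.e.}\tag{1.4}$$

*Suppose also that, with $f\in L^2(Z_T)$ and $g\in L^2(B_T)$,*

$$\int_{Z_T}j\cdot\nabla\varphi=\int_{Z_T}f\varphi+\int_{B_T}g\varphi\tag{1.5}$$

*for all $\varphi\in H^1(Z_T)$ that vanish near $|\xi|=T$ and for $z$ outside a compact subset of $G$. Let $\eta:G\to[0,1]$ be Lipschitz with compact support and $|\nabla\eta|\le L/T$. Then*

$$\int_{Z_t}\eta^2|E|^2\le C\Big(\frac tT\Big)^{\kappa}\big(\|E\|^2_{L^2}+T^2\|f\|^2_{L^2}+T\|g\|^2_{L^2}\big),\qquad0<t\le T .$$

*Here $\kappa=\gamma$ if $\ell=1$. If $\ell\ge2$, then $\kappa\in(\gamma,1)$ depends only on $\gamma$ and $\mathcal C$. The constant $C$ depends only on $\gamma$, $\mathcal C$ and $L$.*

*Proof:* By scaling, we may assume that $T=1$ and that the last bracket equals $1$. From (1.4), $E\cdot j\ge0$, and $|j|$ and $|E|$ are comparable. We abbreviate

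$$\int_th=\int_{Z_t}\eta^2h,\qquad\oint_th=\int_{G\times\Sigma_t}\eta^2h=\frac{d}{dt}\int_th .$$

For $\ell=1$, the set $\Sigma_t$ is a point of measure one. Let $m=m(z,t)$ be the mean value of $j_z(z,\cdot)$ over $\mathcal C_t$, and define

$$F(t)=\int_t\Big(\frac2\gamma+L|\xi|\Big)E\cdot j,\qquad M(t)=|\mathcal C_t|\int_G\eta^2|m|^2,\qquad R(t)=\Big(t\int_t|E|^2\Big)^{1/2}.$$

The functions $F$ and $M$ are locally absolutely continuous on $(0,1]$. We have $|\mathcal C_t|=t|\Sigma_t|/\ell$. Jensen's inequality and differentiation therefore give

$$M=\frac t\ell\oint_t|m|^2\le\int_t|j_z|^2,\qquad M'=\oint_t\big(2m\cdot j_z-|m|^2\big).\tag{1.6}$$

By (1.4) and the definition of $F$,

$$F'\ge\oint_t\big(|E|^2+|j|^2\big),\qquad\gamma F'\ge2\oint_tE\cdot j .\tag{1.7}$$

*(i) An energy identity.* Fix $t$, and let $p^*(z)$ be the mean value of $p(z,\cdot)$ over $\Sigma_t$. For almost every $t$ we have $p^*\in H^1(G)$, and $\nabla p^*$ is the mean value of $E_z$ over $\Sigma_t$.

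Insert $\varphi=\eta^2(p-p^*)\chi(|\xi|)$ in (1.5), where the cutoff $\chi$ falls linearly from $1$ to $0$ on $[t-\varepsilon,t]$, and let $\varepsilon\to0$. With $j_r=j_\xi\cdot\xi/|\xi|$ we obtain, for almost every $t$,

$$\int_tE\cdot j=\int_tj_z\cdot\nabla p^*+\oint_t(p-p^*)j_r+\int_{Z_t}(\eta^2f-2\eta\nabla\eta\cdot j_z)(p-p^*)+\int_{B_t}\eta^2g\,(p-p^*).$$

The first term on the right equals $\frac t\ell\oint_tm\cdot E_z$. The Poincaré and trace inequalities on $\mathcal C_t$, applied for each $z$, give

$$\int_t|p-p^*|^2+t\int_{B_t}\eta^2|p-p^*|^2\le Ct^2\int_t|E_\xi|^2 .$$

Hence the last two terms of the identity are bounded by $CR$. In addition, $\frac\gamma2F-\int_tE\cdot j\le Ct\int_t|E|^2\le CR$. Consequently,

$$\gamma F\le\frac{2t}{\ell}\oint_tm\cdot E_z+2\oint_t(p-p^*)j_r+CR.\tag{1.8}$$

*(ii) The case $\ell=1$.* Here $p=p^*$ on $G\times\Sigma_t$, so the middle term on the right of (1.8) vanishes. Put $\Psi=F-M$. We add the two inequalities in (1.7) and use $|X|^2\ge2X\cdot Y-|Y|^2$ with $Y=(1+\gamma)m$:

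$$(1+\gamma)F'\ge\oint_t|E_z+j_z|^2\ge\oint_t\Big(2(1+\gamma)\,m\cdot(E_z+j_z)-(1+\gamma)^2|m|^2\Big).$$

Divide by $1+\gamma$ and subtract $M'$. The terms $m\cdot j_z$ cancel, and there remains

$$\Psi'\ge\oint_t\big(2m\cdot E_z-\gamma|m|^2\big).$$

By (1.6) and (1.8), $t\Psi'\ge\gamma F-\gamma M-CR=\gamma\Psi-CR$.

*(iii) The case $\ell\ge2$.* We treat the middle term of (1.8) by the Poincaré inequality on $\Sigma_t$, following Piccinini and Spagnolo, 1972. There is $\mu>1$ with

$$\oint_t|p-p^*|^2\le\frac{t^2}{\mu}\oint_t|E_\xi|^2 .\tag{1.9}$$

For $\ell=2$ one can take $\mu=(\pi/\omega)^2$, where $\omega<\pi$ is the opening of $\mathcal C$. For $\ell\ge3$ one can take $\mu=\ell-1$. Indeed, the first positive Neumann eigenvalue of a smooth convex domain in the sphere $S^{\ell-1}$ is at least $\ell-1$ by Escobar, 1990, and $\Sigma_1$ is an increasing union of such domains.

Choose $\vartheta>1$ so close to $1$ that $\vartheta^2\le\mu$ and $\vartheta^2-1\le\vartheta\gamma<1$. Put $\kappa=\vartheta\gamma$ and $\Psi=F-M/2$. Since $|j_z|^2-m\cdot j_z\ge-|m|^2/4$, formulas (1.6) and (1.7) give

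$$\Psi'\ge\oint_t\Big(|E|^2+|j_\xi|^2+\tfrac14|m|^2\Big).$$

We multiply (1.8) by $\vartheta$ and apply (1.9) and Young's inequality:

$$\kappa F\le t\oint_t\Big(|E|^2+|j_\xi|^2+\frac{\vartheta^2}{\ell^2}|m|^2\Big)+CR\le t\Psi'+\Big(\frac{\vartheta^2}{\ell}-\frac\ell4\Big)M+CR .$$

The factor of $M$ is at most $(\vartheta^2-1)/2\le\kappa/2$. Thus $t\Psi'\ge\kappa\Psi-CR$.

*(iv) Integration.* In both cases, (1.6) and (1.7) show that $\Psi(t)\ge\int_t|E|^2$. Therefore

$$t\Psi'\ge\kappa\Psi-Ct^{1/2}\Psi^{1/2}.$$

Fix $t_0$ with $\int_{t_0}|E|^2>0$; otherwise there is nothing to prove. Then $\Psi>0$ on $[t_0,1]$, and on this interval

$$\big(t^{-\kappa/2}\Psi^{1/2}\big)'\ge-Ct^{-(1+\kappa)/2}.$$

The right side is integrable on $(0,1)$ because $\kappa<1$. Since $\Psi(1)\le C$, we conclude that $\Psi(t_0)\le Ct_0^\kappa$. ■

**Remark:** *For $\ell=1$, in the absence of sources, cutoff and the term $L|\xi|/T$, step (ii) says that $t^{-\gamma}(F(t)-M(t))$ is nondecreasing. The correction $M$ is the energy of the tangential flux averaged across the strip.*

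### 1.3. Regular domains and convex polytopes

We apply Lemma 1.2 to functions $p\in H^1(\Omega)$ satisfying

$$\int_\Omega a\nabla p\cdot\nabla\varphi=\int_\Omega f\varphi+\int_\Gamma g\varphi\qquad\forall\varphi\in H^1(\Omega).\tag{1.10}$$

**Theorem 1.1** *Assume (A1) and (A2), and let (1.10) hold with $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$. Then, with $C$ depending only on $\Omega$ and $K$,*

$$\int_{\Omega_t}|\nabla p|^2\le Ct^{\gamma}\big(\|\nabla p\|^2_{L^2(\Omega)}+\|f\|^2_{L^2(\Omega)}+\|g\|^2_{L^2(\Gamma)}\big)\qquad\text{for all }t>0.$$

*If, instead of (A1), $\Gamma$ is locally a graph with Lipschitz constant $L_\Omega$, the estimate holds with $\gamma/(1+L_\Omega)^2$ in place of $\gamma$.*

*Proof:* We normalize the bracket to $1$. Only small $t$ need to be considered. By (A2), the fields $E=\nabla p$ and $j=a\nabla p$ satisfy $|E|^2+|j|^2\le\frac2\gamma E\cdot j$.

A bi-Lipschitz change of variables $X$ replaces them by

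$$\hat E=DX^T(E\circ X),\qquad\hat j=|\det DX|\,DX^{-1}(j\circ X).$$

Then $\hat E\cdot\hat j=|\det DX|\,(E\cdot j)\circ X$. The weak equation keeps its form, with $f$ and $g$ multiplied by bounded Jacobians.

*(i) $C^{1,1}$ domains.* For small $T$, the map $X(z,\xi)=z-\xi\nu(z)$ is bi-Lipschitz on $\Gamma\times(0,T)$ and sends $\Gamma\times(0,t)$ onto $\Omega_t$ for $t\le T$. Its differential differs from an isometry by $O(\xi)$. Hence $\hat E$ and $\hat j$ satisfy (1.4), and Lemma 1.2 applies with $\ell=1$, $G=\Gamma$ and $\eta=1$.

*(ii) Lipschitz domains.* In a chart where $\Omega$ lies above the graph of $\phi$, take $X(z,\xi)=(z,\phi(z)+\xi)$. Then $\det DX=1$ and $\|DX^{\pm1}\|\le1+L_\Omega$. So (1.4) holds with $\gamma/(1+L_\Omega)^2$ in place of $\gamma$. We apply Lemma 1.2 with cutoff functions in finitely many charts and add the results.

*(iii) Convex polytopes.* Let $\Gamma^\ell$ be the union of the closed faces of dimension $N-\ell$, so that $\Gamma^1=\Gamma$. Let $W_\ell(t)$ be the integral of $|\nabla p|^2$ over the points of $\Omega$ at distance less than $t$ from $\Gamma^\ell$.

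Each face has a transversal cone $\mathcal C$ of the kind considered in Lemma 1.2. Choose

$$\gamma=\kappa_1<\kappa_2<\dots<\kappa_N<1$$

such that $\kappa_N$ does not exceed the exponent $\kappa$ of any of these cones with $\ell\ge2$. We prove $W_\ell(t)\le Ct^{\kappa_\ell}$ for all $t>0$ by descending induction. For $\ell=N$, this is Lemma 1.2 at the vertices.

Let $S$ be a face of dimension $N-\ell\ge1$. For $z\in S$, let $\delta(z)$ be the distance to the relative boundary of $S$, which is a subset of $\Gamma^{\ell+1}$. There is $\theta\in(0,1]$ such that the hyperplane of every facet not containing $S$ has distance at least $\theta\delta(z)$ from $z$. Hence, for $\xi\perp S$ with $|\xi|<\theta\delta(z)$, the point $z+\xi$ lies in $\Omega$ exactly if $\xi\in\mathcal C$.

For $0<\rho\le\operatorname{diam}\Omega$, apply Lemma 1.2 with $G=\{\rho/2<\delta<4\rho\}$, $T=\theta\rho/2$, and a cutoff equal to $1$ on $\{\rho\le\delta\le2\rho\}$. The constant $L$ can be chosen independently of $\rho$. The set $Z_T$ lies within distance $5\rho$ of $\Gamma^{\ell+1}$. For $t\le\theta\rho/2$ we obtain

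$$\int_{\{\rho\le\delta\le2\rho\}\times\mathcal C_t}|\nabla p|^2\le C\Big(\frac t\rho\Big)^{\kappa_\ell}\big(W_{\ell+1}(5\rho)+\rho\big)\le Ct^{\kappa_\ell}\rho^{\kappa_{\ell+1}-\kappa_\ell}.$$

The sum over $\rho=2^it/\theta\le\operatorname{diam}\Omega$, $i\ge1$, is at most $Ct^{\kappa_\ell}$. It accounts for all points within distance $t$ of $S$ whose nearest point in $S$ has $\delta\ge2t/\theta$. The remaining points lie within distance $3t/\theta$ of $\Gamma^{\ell+1}$ and contribute at most $Ct^{\kappa_{\ell+1}}$. Summation over the faces completes the induction, and $\ell=1$ is the assertion. ■

**Theorem 1.2** *Assume (A1) and (A2), and let $s=\frac12+\frac K{K^2+1}$. Then*

$$\|\bar u-\bar u_\sigma\|_{L^2(\Gamma)}\le C\sigma^{s},\qquad0\le J(\bar u_\sigma)-J(\bar u)\le C\sigma^{2s}.$$

*The constant is independent of the discretization and depends on $a$ only through $K$. On a general Lipschitz domain, the same holds with $\frac12+\frac{K}{(K^2+1)(1+L_\Omega)^2}$ in place of $s$.*

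*Proof:* Condition (A2) is equivalent to the operator norm bound $\|a-\gamma^{-1}\mathrm{Id}\|^2\le\gamma^{-2}-1$. It therefore holds for $a^T$ as well. By (1.1), $\bar p$ satisfies (1.10) with the matrix $a^T$ and with

$$f=\lambda_\Omega(\bar y-y_\Omega)-a_0\bar p,\qquad g=\lambda_\Gamma(\bar y-y_\Gamma)-\beta\bar p .$$

The standard energy estimates bound $\bar y$ and $\bar p$ in $H^1(\Omega)$, and hence $f$ and $g$ in $L^2$. For small $\sigma$, Theorem 1.1 bounds the right side in Lemma 1.1 by $C\sigma^{1+\gamma}=C\sigma^{2s}$. For all other $\sigma$ the estimates are trivial, since $J$ is bounded on $U^{ad}$. The Lipschitz case follows in the same way. ■

**Dirichlet conditions.** The argument also improves a bound of Davies, 2000. His Theorem 16 (numbered as in the arXiv version) gives the eigenvalue estimate below on $C^2$ domains with the power $1/K$, which he conjectured to be optimal. Note that $\gamma>1/K$ for every $K>1$.

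**Corollary 1.1** *Let $\Omega$ be of class $C^{1,1}$ and assume (A2). If $p\in H^1_0(\Omega)$ and $-\operatorname{div}(a\nabla p)=f\in L^2(\Omega)$, then*

$$\int_{\Omega_t}|\nabla p|^2\le Ct^\gamma\|f\|^2_{L^2(\Omega)}.$$

*If $a$ is symmetric, then for small $t$ the $n$-th Dirichlet eigenvalue of $-\operatorname{div}(a\nabla\cdot)$ increases by at most $C_nt^\gamma$ when $\overline{\Omega_t}$ is removed from $\Omega$.*

*Proof:* Pass to $\Gamma\times(0,T)$ as above, and repeat the proof of Lemma 1.2 with $\eta=1$ and with $m$ the mean value of $E_\xi$. Then (1.6) holds with $E_\xi$ in place of $j_z$, and $p(z,t)=t\,m(z,t)$. Testing with $p\chi$ gives

$$\gamma F\le2t\oint_tm\,j_\xi+CR.$$

Steps (ii) and (iv) now apply with $(j_\xi,E_\xi)$ in place of $(E_z,j_z)$, since $\Psi\ge\int_t|j|^2\ge c\int_t|E|^2$. This proves the first claim.

Let $p$ be a normalized element of the span of the first $n$ eigenfunctions. Multiply it by a cutoff that vanishes on $\Omega_t$, equals $1$ outside $\Omega_{2t}$, and has gradient at most $1/t$. Since $\int_{\Omega_{2t}}p^2\le Ct^2\int_{\Omega_{2t}}|\nabla p|^2$, the Rayleigh quotient changes by $O(t^\gamma)$. The min-max principle gives the second claim. ■

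## 2. Lower bounds

In this section, $\Omega=(-2,2)^{N-1}\times(0,4)$. We write $x=(x',t)$ and denote the face $t=0$ by $\Gamma_0$. We take $a_0=b=\lambda=\lambda_\Omega=\lambda_\Gamma=1$ and $\beta=0$.

**Lemma 2.1** *Let $a$ be symmetric and satisfy (A2). Let $p\in H^1(\Omega)\cap L^\infty(\Omega)$ satisfy (1.10) with $f=0$ and $g\in L^2(\Gamma)$. Then $u_a,u_b,y_\Omega,y_\Gamma$ can be chosen such that $\bar u=-p|_\Gamma$.*

*Proof:* Put $u_b=-u_a=\|p\|_{L^\infty}$, let $\bar y$ be the state belonging to $-p|_\Gamma$, and set $y_\Omega=\bar y-p$ and $y_\Gamma=\bar y-g$. Then $p$ solves (1.1), and (1.3) holds. ■

In two of the examples we construct the gradient $E$ and the flux $j$ first. Where $E\cdot j>0$, the BFGS update of the identity,

$$a=\mathrm{Id}-\frac{E\otimes E}{|E|^2}+\frac{j\otimes j}{E\cdot j},\tag{2.1}$$

is symmetric and positive definite, and $aE=j$. Its eigenvalues depend continuously on $(E,j)$. They do not change if both vectors are rotated in the same way or multiplied by the same positive number.

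### 2.1. Step functions on uniform grids

**Theorem 2.1** *There is an absolute constant $c_0>0$ with the following property. For every $N\ge2$ and $K>1$ there is a problem $(P)$, with symmetric $a$ satisfying (A2), such that*

$$\|\bar u-v\|_{L^2(\Gamma_0)}\ge c\,h^{s^*},\qquad s^*=\min\Big\{\frac12+\frac1K,\ 1-c_0k^2\Big\},$$

*for all $h=4^{-n}$ and all step functions $v$ on the uniform grid of cubes of side $h$.*

*Proof:* We give one example for each of the two exponents.

*(i) A singular edge.* This is the example of Meyers, 1963. Let $(r,\theta)$ be polar coordinates in the $(x_1,t)$-plane. Let $a$ have the eigenvalue $K$ in the radial direction, $1/K$ in the angular direction, and $1$ in all other directions.

The function $p=r^{1/K}\cos\theta$ belongs to $H^1(\Omega)$ and solves $\operatorname{div}(a\nabla p)=0$. Its normal flux vanishes on $\Gamma_0\setminus\{r=0\}$ and is bounded on the other faces. The integral of $|a\nabla p|$ over a half cylinder of radius $r$ is $O(r^{1/K})$, so the edge $r=0$ carries no source. Thus Lemma 2.1 applies.

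On the cubes with $0<x_1<h$ we have $p=x_1^{1/K}$. These cubes alone contribute at least $ch^{1+2/K}$ to the squared error.

*(ii) A singular measure.* We use a measure of the type introduced by Kahane, 1969, and an extension in the manner of Beurling and Ahlfors, 1956.

Let $0<\varepsilon\le\frac12$ and $\rho_0=1$ on $\mathbb R$. We obtain $\rho_{n+1}$ by multiplying $\rho_n$ by $1,\,1+\varepsilon,\,1-\varepsilon,\,1$ on the four quarters of each grid interval of length $4^{-n}$ in $[0,1]$. By induction, the values of $\rho_n$ on adjacent grid intervals have ratio at most $(1+\varepsilon)/(1-\varepsilon)$, and

$$\int_0^1\rho_n^2=(1+\varepsilon^2/2)^n.\tag{2.2}$$

The primitives $\Phi_n(x_1)=\int_0^{x_1}\rho_n$ satisfy $|\Phi_{n+1}-\Phi_n|\le\varepsilon4^{-n-1}\rho_n$. They converge uniformly to an increasing function $\Phi$, and $|\Phi-\Phi_n|\le\varepsilon4^{-n}\rho_n$.

Given $t$, choose $n$ with $4^{-n-1}<t\le4^{-n}$, or $n=0$ if $t>1$, and write $\rho=\rho_n(x_1)$. The preceding bounds give

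$$|\Phi(x_1+\tau)-\Phi(x_1)-\rho\tau|\le C\varepsilon\rho t\qquad\text{for }|\tau|\le t.\tag{2.3}$$

With an even mollifier $\phi\in C_c^\infty(-1,1)$, put

$$p(x)=\int\Phi(x_1+t\tau)\phi(\tau)\,d\tau,\qquad q=t\,\partial_1p,\qquad j=(\partial_tq)\,e_1-(\partial_1q)\,e_N .$$

Mollification reproduces affine functions. Differentiating the kernel and using (2.3), we therefore obtain

$$|\nabla p-\rho e_1|+|j-\rho e_1|\le C\varepsilon\rho,$$

with an absolute constant $C$. By (2.2), both fields are square integrable. The field $j$ is divergence free. It has no flux through $\Gamma_0$, because $q\to0$ uniformly as $t\to0$, and its normal component is bounded on the other faces.

Take $\varepsilon=c_1k$ with a small absolute constant $c_1$. The matrix (2.1) then satisfies $\|a-\mathrm{Id}\|\le C\varepsilon\le k$. Its eigenvalues lie in $[1-k,1+k]\subset[1/K,K]$, and Lemma 2.1 gives $\bar u=-\Phi(x_1)$ on $\Gamma_0$.

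On a grid interval of length $h=4^{-n}$ in $[0,1]$, the function $\Phi$ increases by $\rho_nh/2$ across the middle half. Any constant therefore differs from $\Phi$ by at least $\rho_nh/4$ on one of the outer quarters. By (2.2), the squared error is at least

$$ch^2(1+\varepsilon^2/2)^n\ge ch^{2-2c_0k^2}.\qquad■$$

The difference between $\frac12+\frac1K$ and $s$ is $1/(K^3+K)$. For $K$ close to $1$, Theorems 1.2 and 2.1 show that the worst-case loss against first order lies between $c_0k^2$ and $k^2$.

### 2.2. Adapted meshes in three and more dimensions

The singularity in the first example could be resolved by local refinement. We now show that for $N\ge3$ this is not possible in general. For comparison, a quasi-uniform mesh with $m$ cells has $\sigma\approx m^{-1/(N-1)}$.

**Theorem 2.2** *Let $N\ge3$ and $s'>\frac12$. There is a problem $(P)$, with symmetric $a$ satisfying (A2) for some $K=K(N,s')$, that has the following property. For all $r\in\mathbb N_0$ and $C_0>0$ there is $c>0$ such that*

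$$\|\bar u-v\|_{L^2(\Gamma_0)}\ge c\,m^{-s'/(N-1)}$$

*whenever $\Gamma_0$ is partitioned into $m$ convex cells $\Gamma_i$ with $(\operatorname{diam}\Gamma_i)^{N-1}\le C_0|\Gamma_i|$ and $v$ is a polynomial of degree at most $r$ on each cell.*

*Proof:* We construct a perturbation of a uniform field that contains many smaller and stronger uniform fields, and then iterate it. An iteration of rotated local perturbations is also used by Mourgoglou, 2026, for the $L^p$ Neumann problem.

*(i) One step.* Let $B$ be the unit ball of $\mathbb R^{N-1}$ and $Z=B\times(0,1)$. Fix $\chi\in C_c^\infty(B)$ with $\chi=1$ for $|x'|\le\frac12$. Fix a smooth $8$-periodic function $\phi$ with $\phi(\tau)=\tau$ on $[-1,1]$. For $0<\varepsilon\le\frac12$ and large $\Lambda$, put

$$H(x')=\varepsilon\Lambda^{-1/2}\chi(x')\phi(\Lambda x_2).$$

We use two continuous, piecewise linear functions of $t$. The function $\alpha$ equals $1$ on $[0,\frac12]$, falls linearly to $0$ at $\frac34$, and vanishes afterwards. The function $\omega$ equals $t$ on $[0,1/\Lambda]$, falls linearly to $0$ at $\frac12$, and vanishes afterwards. Thus $\alpha'\omega=0$ and $\omega'\ge-4/\Lambda$. Define

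$$w_0=\alpha H,\qquad q_0=\omega'\,\partial_2H\,e_2-\omega\,\partial_2^2H\,e_N,\qquad E_0=e_1+\nabla w_0,\qquad j_0=e_1+q_0 .$$

The field $q_0$ has the Lipschitz stream function $\omega\,\partial_2H$, which vanishes on $\partial Z$. Hence $\int_\Omega q_0\cdot\nabla\varphi=0$ for all $\varphi\in H^1(\Omega)$. Since $N\ge3$, the vectors $e_1,e_2,e_N$ are orthogonal, and

$$E_0\cdot j_0=1+\alpha\,\partial_1H+\alpha\omega'(\partial_2H)^2\ge1-C\varepsilon .$$

Here $C$ does not depend on $\Lambda$. We fix $\varepsilon$ such that $E_0\cdot j_0\ge\frac12$.

Consider the set where $|x'|<\frac12$, $\operatorname{dist}(\Lambda x_2,8\mathbb Z)<1$ and $t<1/\Lambda$. There

$$E_0=j_0=e_1+\varepsilon\Lambda^{1/2}e_2=\mu\,Oe_1,\qquad\varepsilon^2\Lambda\le\mu^2\le\Lambda/2,$$

where $O$ is a rotation of the $(x_1,x_2)$-plane. This set contains $n_0$ disjoint cylinders $T_i(Z)$, where $T_ix=(z_i,0)+\Lambda^{-1}Ox$ and

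$$c_1\Lambda^{N-1}\le n_0\le\Lambda^{N-1}.$$

The constant $c_1\in(0,1)$ depends only on $N$. Since $2s'>1$, we can fix $\Lambda$ so large that $c_1\Lambda>1$ and

$$c_1\varepsilon^2/\Lambda\ge(c_1\Lambda)^{-2s'}.\tag{2.4}$$

*(ii) Iteration.* For a word $I=(i_1,\dots,i_n)$ of length $|I|=n\ge0$, let $T_I=T_{i_1}\circ\dots\circ T_{i_n}$. Put

$$w=\sum_I(\mu/\Lambda)^{|I|}\,w_0\circ T_I^{-1},\qquad p=x_1+w,\qquad j=e_1+\sum_I\mu^{|I|}O^{|I|}\,q_0\circ T_I^{-1}.$$

The terms with $|I|=n$ have disjoint supports. Their contribution to $\nabla w$ or to $j$ has squared $L^2$-norm at most $C(n_0\mu^2\Lambda^{-N})^n\le C2^{-n}$. The series for $w$ also converges uniformly. Hence $p\in H^1(\Omega)\cap C(\bar\Omega)$, and

$$\int_\Omega j\cdot\nabla\varphi=\int_\Gamma(e_1\cdot\nu)\varphi\qquad\forall\varphi\in H^1(\Omega).$$

By induction on $n=|I|$, on $T_I(Z\setminus\bigcup_iT_i(Z))$ we have

$$(\nabla p,j)=\mu^n\,(O^nE_0,O^nj_0)\circ T_I^{-1}.$$

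These sets cover $Z$ up to a null set, and both fields equal $e_1$ outside $Z$. The fields $E_0$ and $j_0$ are bounded, and $E_0\cdot j_0\ge\frac12$. So the matrix (2.1) is bounded and uniformly positive definite. By Lemma 2.1, $-p|_\Gamma$ is an optimal control.

*(iii) The error.* We may assume $r\ge1$. Identify $B$ with $B\times\{0\}$. For $|x'|>\frac12$ we have $w=H$ on $B$. Thus $w|_B$ vanishes near $\partial B$ but is not identically zero. Its $L^2(B)$-distance $d_r$ from the polynomials of degree at most $r$ is therefore positive.

On each ball $T_I(B)$ with $|I|=n$, the function $p$ is the sum of an affine function and $(\mu/\Lambda)^nw\circ T_I^{-1}$. If the ball lies in a single cell, it contributes at least

$$(\mu/\Lambda)^{2n}\Lambda^{-n(N-1)}d_r^2$$

to the squared error.

The balls are disjoint and have radius $h=\Lambda^{-n}$. A ball that lies in no single cell is contained in the $2h$-neighborhood of some $\partial\Gamma_i$. By convexity, this neighborhood has measure at most $Ch(h+\operatorname{diam}\Gamma_i)^{N-2}$. We also have $\sum_i(\operatorname{diam}\Gamma_i)^{N-1}\le C$. By Hölder's inequality, the number of such balls is at most

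$$C\sum_i\big(1+\Lambda^n\operatorname{diam}\Gamma_i\big)^{N-2}\le C\big(m+\Lambda^{n(N-2)}m^{1/(N-1)}\big).\tag{2.5}$$

Let $n$ be the smallest integer with $m^{1/(N-1)}\le c_2(c_1\Lambda)^n$, where $c_2\in(0,1)$. Then $m^{1/(N-1)}\le\Lambda^n$, and (2.5) is at most $2Cc_2(c_1\Lambda^{N-1})^n$. For small $c_2$ this is at most $n_0^n/2$. At least half of the $n_0^n$ balls therefore lie in single cells. With (2.4) and the minimality of $n$, we find

$$\|\bar u-v\|^2_{L^2(\Gamma_0)}\ge c\Big(\frac{n_0\mu^2}{\Lambda^{N+1}}\Big)^n\ge c\Big(\frac{c_1\varepsilon^2}{\Lambda}\Big)^n\ge c\,(c_1\Lambda)^{-2s'n}\ge c\,m^{-2s'/(N-1)}.\qquad■$$

For $N\ge3$, the order $\frac12$ of Casas and Tröltzsch, 2003, is thus exceeded for each fixed $K$. Yet it is the best order valid for all measurable coefficients, even with shape-regular adapted meshes and any fixed polynomial degree.

**Discretization of the state equation.** Theorem 1.2 concerns the exact state equation, and we make no claim about the additional error of a numerical solver. Theorems 2.1 and 2.2 bound the best approximation of $\bar u$ from below. They therefore apply to every method that uses these control spaces, however the state is computed.
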